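# The Communication Complexity of Distributed Equilibrium Seeking in Nonsmooth Monotone Games

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine how many rounds of communication a network of players needs to solve a monotone game when no smoothness constant is available. Each player knows its own objective and feasible set completely and has unlimited computing power. Let $D$ be the diameter of the network, $R$ the size of the feasible set, and $M$ a bound on the subgradients there. We prove that, in high dimension, $\Theta(DM^2R^2/\varepsilon^2)$ rounds are necessary and sufficient for accuracy $\varepsilon$. The lower bound covers all randomized protocols, even with messages much longer than a decision vector, and it holds on every connected graph. For distributed convex optimization and for sums of monotone operators, order $1/\varepsilon$ rounds suffice. Thus no splitting method or local reformulation can bring this speedup to general monotone games.**

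## I. Introduction

Operator splitting is a standard tool for distributed generalized Nash equilibrium (GNE) seeking [2]–[4]. Huang and Hu [1] apply the Douglas-Rachford (DR) method, so that each player solves a proximal best-response problem between exchanges with its neighbors. They prove convergence under either of two conditions. Condition A asks that a Laplacian-augmented extended pseudogradient be maximally monotone, and it permits non-differentiable objectives. Condition B asks for strong monotonicity and Lipschitz continuity. They leave open the speed of convergence and its dependence on the network.

There is a good reason to expect much from local optimization. Minimizing a nonsmooth convex function takes order $\varepsilon^{-2}$ subgradients [5], yet a network can minimize a sum of such functions in order $\varepsilon^{-1}$ rounds [7], [8]. The DR method does the same for sums of monotone operators. For games, recent best-response methods remove the dependence on the curvature of each player's own cost [9], [10], but they need a Lipschitz constant for the coupling. Can local computation replace smoothness in games, as it does in optimization?

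The lower bounds known to us do not answer this question. Oracle bounds [5], [11], [13] do not apply to a player who knows its entire objective. The communication bounds in [6], [7], [9], [12] for nonsmooth optimization and saddle problems restrict the form of the updates. They also concern problems that are sums of locally known monotone operators, or that have smooth coupling, where order $\varepsilon^{-1}$ rounds suffice.

This paper shows that the answer is no. After $rD$ rounds, every algorithm has worst-case error $\Omega(MR/\sqrt r)$, which projected subgradient play already attains. The bound holds for both the variational inequality gap and the Nash gap, and it has a tight counterpart for the distance to the equilibrium. The hard games even satisfy Condition B. Nothing is assumed about the algorithm except that its messages have bounded length. As in [1], the local feasible sets are private.

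The proof hides a long skew-symmetric chain inside a tree of which each player knows only half. Chains are the usual source of first-order lower bounds [5], [11]. Tree pointer jumping and round elimination come from communication complexity [14], [15], and have been used for linear programming in [16]. The new step is to encode pointer jumping in a game of polynomial dimension that is exactly monotone and whose subgradients stay bounded as the chain grows.

*Basic Notations:* Norms are Euclidean, and $\mathbb B(s)$ is the closed ball of radius $s$ about the origin. For a closed convex set $S$, we write $\mathrm{Proj}_S$, $\mathrm{dist}(\cdot,S)$ and $N_S$ for its projection, distance function and normal cone. An operator $F$ is $\mu$-strongly monotone if $\langle g-g',x-x'\rangle\ge\mu\|x-x'\|^2$ for all $g\in F(x)$ and $g'\in F(x')$. It is monotone if this holds with $\mu=0$.

## II. Problem Formulation

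### A. Game Formulation and Accuracy Measures

Each player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i;x_{-i})$. Let $n:=\sum_i n_i$ and $\Omega:=\prod_i\Omega_i$. The pseudogradient is $F(x):=\prod_i\partial_{x_i}J_i(x_i;x_{-i})$.

**Assumption 1.** *(Monotone Game) Each $J_i:\mathbb R^n\to\mathbb R$ is continuous, and convex in $x_i$. Each $\Omega_i$ is nonempty, compact and convex. The operator $F$ is monotone on $\mathbb R^n$.*

**Assumption 2.** *(Scale) We have $\Omega\subseteq\mathbb B(R/2)$, and $\|g\|\le M$ whenever $g\in F(x)$ and $\mathrm{dist}(x,\Omega)\le R/n$. For $x_i\in\Omega_i$, the function $J_i(x_i;\cdot)$ is $M$-Lipschitz on $\prod_{j\ne i}\Omega_j$.*

The margin $R/n$ only serves to let the players round the vectors they send. Under Assumption 1, $F+N_\Omega$ is maximally monotone with bounded domain, so it has a zero [19]. Its zeros are the Nash equilibria. For $x\in\Omega$, the variational inequality gap and the Nikaido-Isoda (Nash) gap are

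$$\mathrm{Gap}(x):=\sup_{z\in\Omega,\ g\in F(z)}\langle g,x-z\rangle,\qquad \mathrm{NI}(x):=\sum_i\Big(J_i(x_i;x_{-i})-\min_{z_i\in\Omega_i}J_i(z_i;x_{-i})\Big).$$

**Remark 1.** *A game without shared constraints is a special GNE problem whose variational GNEs are its Nash equilibria. Our lower bounds therefore apply to GNE seeking.*

### B. Networked Algorithms

**Assumption 3.** *(Network) The $N\ge2$ players are the nodes of a connected undirected graph $\mathcal G$ with edge set $\mathcal E$ and diameter $D$.*

Player $i$ is given a complete description of $(J_i,\Omega_i)$. The graph, the dimensions, the constants of the problem class and a random seed are public.

A *$(k,b)$-algorithm* runs for $k$ rounds. In each round, every player sends a $b$-bit string to each neighbor. The string is an arbitrary function of the player's data, the public information and the messages received in earlier rounds. At the end, player $i$ outputs some $\hat x_i\in\Omega_i$.

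Some bound on message length is needed, since one exact real number could encode all of $(J_i,\Omega_i)$. Our lower bound allows $b$ to be as large as $2^{\sqrt n}$.

## III. A Family of Hard Games

This section constructs two-player games, which Section IV places on the network. Fix an integer $B\ge2$ and a multiple $T\ge8$ of four. The *owner* of level $t$ is $o(t):=1$ for odd $t$ and $o(t):=2$ for even $t$.

### A. A Chain with Bounded Forces

Suppose player $o(t)$ controls $m_t\in[0,1]$ for $1\le t\le T$, subject to $m_{t+2}\le m_t$. Put $m_0:=1$ and $m_{T+1}:=0$, and let the pseudogradient have entries $m_{t+1}-m_{t-1}$. This is a zero-sum game of naming the larger number. Telescoping gives

$$\sum_{t:\,o(t)=i}|m_{t+1}-m_{t-1}|\le1,\qquad \sum_{t=1}^T(m_{t+1}-m_{t-1})(m_t-1)=1-m_T. \tag{1}$$

Thus $M$ is of order one and $R$ is of order $\sqrt T$, while the gap stays of order one until $m_T$ becomes large. We now hide the coordinates of this chain.

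### B. Hiding the Chain in a Tree

Consider the complete $B$-ary tree of depth $T$. Write $|v|$ for the depth of a node and $v^-$ for its parent. Each non-leaf node $v$ has a *pointer* $a(v)$ to one of its children, known only to player $o(|v|+1)$. The *true path* starts at the root $\pi_0$ and follows $\pi_{t+1}:=a(\pi_t)$.

We count a node among its own ancestors. Let $V_i$ be the set of nonroot nodes $v$ with $o(|v|)=i$ such that $w=a(w^-)$ for every nonroot ancestor $w$ of $v$ with $o(|w|)=i$. This set depends only on the pointers of player $i$, and it contains $\pi_t$ whenever $o(t)=i$. Moreover,

$$\text{if }v\in V_1\text{ and }w\in V_2\text{ are adjacent, then both lie on the true path.} \tag{2}$$

Indeed, the path to the deeper of the two nodes follows the pointers at both odd and even levels.

Set

$$K:=400T,\qquad\theta:=K^{-4},\qquad\eta:=\theta/4,\qquad\gamma:=K^{-7},$$

and let $d\ge8TK^{14}\ln B$. Fix public unit vectors $u_v\in\mathbb R^d$, one for each nonroot node, with $|\langle u_v,u_w\rangle|\le\gamma$ for $v\ne w$. Such vectors exist: for independent normalized sign vectors, each of the fewer than $2B^{2T}$ pairs fails with probability at most $2e^{-d\gamma^2/2}$.

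For $x\in\mathbb R^d$, write $x[v]:=\langle u_v,x\rangle$. For any coefficients $c_v$,

$$\Big\|\sum_vc_vu_v\Big\|^2\le\sum_vc_v^2+\gamma\Big(\sum_v|c_v|\Big)^2. \tag{3}$$

Hence the Gram matrix of a set $W$ of at most $2T/\theta$ nodes has norm at most $1+K^{-2}$. For such a set,

$$\sum_{v\in W}h[v]^2\le(1+K^{-2})\|h\|^2\qquad\text{for all }h\in\mathbb R^d. \tag{4}$$

For $v\in V_i$, let $e_v$ be the sum of $u_w$ over the ancestors $w\in V_i$ of $v$. Define

$$\Omega_i:=\mathrm{conv}\big(\{0\}\cup\{e_v:v\in V_i\}\big),\qquad U_i:=\{x:\mathrm{dist}(x,\Omega_i)<\eta\}.$$

Every point of $\Omega_i$ can be written as $\sum_vm_vu_v$ with nonnegative *masses* $m_v$. These masses vanish outside $V_i$, sum to at most one on each level, and are nonincreasing along descending paths within $V_i$. In particular, $\sum_vm_v\le T/2$. To each $x\in U_i$ we assign a choice of masses for $\mathrm{Proj}_{\Omega_i}x$.

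Let $\sigma(s):=\max\{s-\theta,0\}$. Since $\eta+\gamma T/2\le\theta/2$, every $x\in U_i$ and nonroot $v$ satisfy

$$|x[v]-m_v|\le\theta/2,\qquad 0\le m_v-\sigma(x[v])\le\min\{m_v,2\theta\},\qquad\|x\|\le\sqrt T. \tag{5}$$

The last inequality follows from (3).

### C. Objective Functions

For $v\in V_i$ and a rival decision $y\in\mathbb R^d$, let

$$g_v(y):=\sum_{w:\,w^-=v}\sigma(y[w])-\sigma(y[v^-]),$$

where the last term is read as $1$ if $v^-$ is the root. Define

$$G_i(y):=\mathrm{Proj}_{\mathbb B(2)}\Big(\sum_{v\in V_i}g_v(y)u_v\Big),$$

$$\psi_i(x):=\frac K2\Big(\|x\|^2-\sum_{v\in V_i}\sigma(x[v])^2\Big)+\frac2K\|x\|^2,$$

$$\omega_i(x):=\chi\big(\mathrm{dist}(x,\Omega_i)^2+\alpha\|x\|^2\big),\qquad\alpha:=\frac{\eta^2}{8T}.$$

Here $\chi$ vanishes on $(-\infty,\eta^2/2]$, and $\chi'$ increases linearly from $0$ to $1$ on $[\eta^2/2,\eta^2]$ and equals $1$ afterwards. The objectives are

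$$J_i(x_i;x_{3-i}):=\langle G_i(x_{3-i}),x_i\rangle+\psi_i(x_i)+\Lambda\omega_i(x_i),\qquad i=1,2. \tag{6}$$

To choose $\Lambda$, let $\ell$ be a common Lipschitz constant of $G_i$ and $\nabla\psi_i$ over both players and all of the finitely many pointer assignments. Set $2\alpha\Lambda:=\ell+K\ell^2+3/K$. Then $\Lambda$ is public, so $(J_i,\Omega_i)$ depends only on the pointers of player $i$.

The threshold in $G_i$ removes the interference among exponentially many nearly orthogonal vectors. It also destroys skew symmetry. The function $\psi_i$ repairs this by adding large curvature in the coordinates below the threshold, while its gradient stays small. The penalty $\omega_i$ restores monotonicity away from the feasible set.

**Lemma 1.** *For $x\in U_1\times U_2$, put $p_t:=\sigma(x_{o(t)}[\pi_t])$ for $1\le t\le T$, with $p_0:=1$ and $p_{T+1}:=0$. Then*

$$G_i(x_{3-i})=\sum_{t:\,o(t)=i}(p_{t+1}-p_{t-1})u_{\pi_t},\qquad\|\nabla\psi_i(x_i)\|\le\frac{6\sqrt T}K. \tag{7}$$

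*If $\mathrm{dist}(x_i,\Omega_i)\le\eta/2$, then $\|\nabla_{x_i}J_i(x_i;y)\|\le2.1$ for every $y\in\mathbb R^d$. If $x_i\in\Omega_i$, then $J_i(x_i;\cdot)$ is $3$-Lipschitz on $\Omega_{3-i}$.*

*Proof.* See Appendix A. □

**Lemma 2.** *The pseudogradient of (6) is Lipschitz continuous and $K^{-1}$-strongly monotone on $\mathbb R^{2d}$. In particular, $J_i$ is convex in $x_i$, and the equilibrium $x^*$ is unique.*

*Proof.* See Appendix B. □

The next lemma shows that any approximate equilibrium reveals half of the true path.

**Lemma 3.** *Let $x\in\Omega$. At most one node $v$ of depth $T/2$ has $x_2[v]>0.6$. If $x_2[\pi_{T/2}]\le0.6$, then*

$$\mathrm{Gap}(x)>\tfrac14,\qquad\mathrm{NI}(x)>\tfrac14,\qquad\|x-x^*\|>\tfrac17\sqrt T.$$

*Proof.* See Appendix C. □

## IV. Complexity Results

We need a standard bound for tree pointer jumping, in the spirit of [14], [15]. A proof is included for completeness.

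**Lemma 4.** *Let the pointers of a $B$-ary tree of depth $k$ be independent and uniform, with two parties holding alternate levels. Suppose that they exchange $k-1$ alternating messages of $\beta$ bits, starting with the party that does not hold the root pointer. Then the party that does not hold the last level guesses $\pi_k$ with probability at most $1/B+(k-1)\sqrt{\beta/B}$.*

*Proof.* See Appendix D. □

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose Assumption 3 holds. Let $M,R>0$, and let $r,b,d$ be positive integers with $d\ge Cr^{15}\ln(rNb)$. Then there is a distribution on games satisfying Assumptions 1 and 2, with $n=2d+N-2$, on which every $(rD,b)$-algorithm has*

$$\min\{\mathrm{Gap}(\hat x),\mathrm{NI}(\hat x)\}>\frac{MR}{72\sqrt{r+1}}\qquad\text{and}\qquad\|\hat x-x^*\|>\frac R{21} \tag{8}$$

*with probability at least $0.9$. In all these games, $F$ is globally Lipschitz and $\mu$-strongly monotone with $\mu=M/(800R\sqrt{r+1})$.*

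*Proof.* Take $T:=4(r+1)$, $\beta:=N^2b$ and $B:=100T^2\beta$. For large enough $C$ we have $d\ge8TK^{14}\ln B$. Label two nodes at distance $D$ as players 1 and 2, and give them the game (6) with independent uniform pointers. Every other player $j$ receives the public data $\Omega_j=\{0\}\subset\mathbb R$ and $J_j=x_j^2/(2K)$.

By Lemmas 1 and 2 and by (5), this game satisfies Assumptions 1 and 2 with constants $M_0=3$ and $R_0=3\sqrt T$. Here we use $R_0/n\le\eta/2$. We first treat these constants and rescale at the end.

Two parties, holding the data of players 1 and 2, can simulate the network as follows. Divide time into $r$ epochs of $D$ rounds, and suppose that both parties know all messages sent before the current epoch. A message sent by player 2 in round $t$ cannot affect a message sent by player 1 before round $t+D$, and conversely. Each party can therefore compute all messages that its own player sends during the epoch. These occupy at most $\beta$ bits.

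Party 2 sends its list, and party 1 replies with its own. Since the other players have public data, both parties can now reconstruct all messages of the epoch. After $2r$ messages, party 2 knows $\hat x_2$.

If some node $v$ of depth $T/2$ has $\hat x_2[v]>0.6$, party 2 guesses its parent. By Lemma 3, this guess equals $\pi_{2r+1}$ whenever $\hat x_2[\pi_{T/2}]>0.6$. Apply Lemma 4 with $k=2r+1$, treating the deeper pointers as private randomness. It gives

$$\Pr\big[\hat x_2[\pi_{T/2}]>0.6\big]\le\frac1B+\frac{2r}{10T}<0.1.$$

Hence the three lower bounds of Lemma 3 hold with probability at least $0.9$.

Finally, put $s:=R/(3\sqrt T)$, and replace $\Omega_i$ by $s\Omega_i$ and $J_i(x)$ by $(sM/3)J_i(x/s)$. The new game has constants $M$ and $R$. Gaps are multiplied by $MR/(9\sqrt T)$ and distances by $s$, and the monotonicity modulus becomes $M/(3sK)$. Substituting $\sqrt T=2\sqrt{r+1}$ proves the claims. □

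The matching upper bounds use known methods: projected subgradient steps and, for the Nash gap, the recursive regularization of [17].

**Theorem 2.** *Suppose Assumptions 1–3 hold. Each of the following is achieved by a deterministic $(rD,b)$-algorithm, where $b/n$ is logarithmic in the problem parameters.*

1. *$\mathrm{Gap}(\hat x)\le2MR/\sqrt r$.*
2. *$\|\hat x-x^*\|\le9M/(\mu\sqrt r)$, if $F$ is $\mu$-strongly monotone.*
3. *$\mathrm{NI}(\hat x)\le\varepsilon$ with $r=O\big(M^2R^2\varepsilon^{-2}\log^3(NMR/\varepsilon)\big)$, for $0<\varepsilon\le MR$.*

*Proof.* See Appendix E. □

**Corollary 1.** *Fix any connected graph. Let $\varepsilon/(MR)$ and $\mu\delta/M$ be below a small absolute constant. For all sufficiently large dimensions $n=2d+N-2$ and all message lengths $n^2\le b\le2^{\sqrt n}$, the optimal worst-case numbers of rounds for success probability $2/3$ are as follows.*

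| Goal | Rounds |
|---|---|
| $\mathrm{Gap}(\hat x)\le\varepsilon$ | $\Theta(DM^2R^2/\varepsilon^2)$ |
| $\mathrm{NI}(\hat x)\le\varepsilon$ | $\Theta(DM^2R^2/\varepsilon^2)$, up to a factor $\log^3(NMR/\varepsilon)$ |
| $\lVert\hat x-x^*\rVert\le\delta$, for $\mu$-strongly monotone $F$ and $R\ge21\delta$ | $\Theta(DM^2/(\mu\delta)^2)$ |

*Proof.* Combine Theorems 1 and 2. For the last row, apply Theorem 1 with $21\delta$ in place of $R$ and with $r+1=\lfloor(M/(16800\mu\delta))^2\rfloor$. The neighborhood on which $F$ is bounded by $M$ does not shrink as $d$ grows, so these games satisfy Assumption 2 with the given $R$ when $n$ is large. □

**Remark 2.** *The construction also covers smooth coupling. By (3), (4) and (7), $G_i$ is $3$-Lipschitz on $\Omega_{3-i}$. After rescaling, each partial gradient is therefore Lipschitz in the rivals' feasible decisions with constant $6M\sqrt{r+1}/R$. If this constant must be at most $L_c$, apply Theorem 1 with a smaller $M$. Both gaps then exceed*

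$$\min\Big\{\frac{MR}{72\sqrt{r+1}},\ \frac{L_cR^2}{432(r+1)}\Big\}.$$

*The second term has the order of the rate in [9], whose optimality was shown there for gradient-span methods on saddle problems.*

## V. Case Study: When Local Optimization Is Faster

Two subclasses of the same problem class admit the rate $1/r$ in the same model. The first is Condition A of [1]. Let $y_i,y_i'\in\mathbb R^n$ be estimates held by player $i$, put $h_i:=y_i-y_i'$, and let $h_i^i$ be the $i$th block of $h_i$. Monotonicity of the augmented operator means that

$$\sum_i\langle g_i-g_i',h_i^i\rangle+\frac\rho2\sum_{\{i,j\}\in\mathcal E}\|h_i-h_j\|^2\ge0 \tag{9}$$

for all such estimates and all $g_i\in\partial_{x_i}J_i(y_i)$, $g_i'\in\partial_{x_i}J_i(y_i')$. The second subclass is the classical setting of product-space DR splitting [18].

**Proposition 1.** *Suppose Assumptions 1–3 hold, and let $\Delta$ be the maximum degree of $\mathcal G$. There are $(rD,b)$-algorithms with $b=O(Nn\log(nr))$ that achieve the following.*

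1. *If (9) holds with $\rho>0$, then $\mathrm{Gap}(\hat x)\le\rho\Delta R^2/r$.*
2. *Suppose $F=\sum_iA_i$, where $A_i$ is maximally monotone with domain $\mathbb R^n$, known to player $i$, and bounded by $M'\ge M$ on $\Omega$. Then $\mathrm{Gap}(\hat x)\le2NM'R/r$.*

*Proof.* See Appendix F. □

Part 2 includes two-player zero-sum games with private feasible sets, by taking $A_1=F$ and $A_2=0$. Such games need $O(MR/\varepsilon)$ rounds, whereas two-player monotone games need $\Theta(M^2R^2/\varepsilon^2)$.

Huang and Hu also ask for equivalent transformations that make the problem easier to solve. Theorem 1 limits what these can achieve, since it allows arbitrary local preprocessing. For example, take $d$ large enough to accommodate the messages in Proposition 1. Then any rule that splits the hard games into locally known monotone operators must have $M'/M=\Omega(\sqrt r/N)$.

## VI. Conclusion and Future Directions

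For monotone games described only by a subgradient bound, subgradient play uses the optimal number of communication rounds, up to a constant factor, on every network. Proximal steps can improve this order only under further structure, such as Condition A.

Our construction uses private feasible sets in an essential way. The optimal exponent remains open when all feasible sets are public. It would also be useful to lower the dimension required in Theorem 1, which we have not optimized, and to remove the logarithmic factor for the Nash gap.

## Appendix

### A. Proof of Lemma 1

By (5), $\sigma(x_{3-i}[w])=0$ for every nonroot $w\notin V_{3-i}$. The only node of depth one in $V_1$ is $\pi_1$. Hence (2) shows that $g_v(x_{3-i})=0$ for $v\in V_i$ off the true path, and that $g_{\pi_t}(x_{3-i})=p_{t+1}-p_{t-1}$.

Let $m_t$ be the mass of $x_{o(t)}$ at $\pi_t$. These masses satisfy the constraints of Section III-A, and $0\le m_t-p_t\le2\theta$. By (1),

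$$\sum_{t:\,o(t)=i}|p_{t+1}-p_{t-1}|\le1+\theta T\le2.$$

The projection in $G_i$ is therefore inactive, which proves the first part of (7).

Next, put $c_v:=m_v-\sigma(x_i[v])$. Then

$$\nabla\psi_i(x_i)=K\Big(x_i-\mathrm{Proj}_{\Omega_i}x_i+\sum_{v\in V_i}c_vu_v\Big)+\frac4Kx_i.$$

By (3) and (5), $\|\sum_vc_vu_v\|^2\le\theta T+\gamma T^2/4\le2\theta T$. Thus

$$\|\nabla\psi_i(x_i)\|\le K\big(\eta+\sqrt{2\theta T}\big)+\frac{4\sqrt T}K\le\frac{6\sqrt T}K.$$

If $\mathrm{dist}(x_i,\Omega_i)\le\eta/2$, the argument of $\chi$ is at most $3\eta^2/8$, so $\nabla\omega_i(x_i)=0$. Since $\|G_i\|\le2$ everywhere, the gradient bound follows.

Finally, fix $x_i\in\Omega_i$. Put $z_t:=x_i[\pi_t]$ on the levels owned by $i$, and $z_0=z_{T+1}:=0$. On $\Omega_{3-i}$, equation (7) gives

$$J_i(x_i;y)=\text{const}+\sum_{t:\,o(t)\ne i}(z_{t-1}-z_{t+1})\,\sigma(y[\pi_t]).$$

By (5) and the ordering of the masses, the absolute values of the coefficients sum to at most $2+\theta T\le3$. Each map $y\mapsto\sigma(y[\pi_t])$ is $1$-Lipschitz. □

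### B. Proof of Lemma 2

The function $q_i:=\mathrm{dist}(\cdot,\Omega_i)^2+\alpha\|\cdot\|^2$ is $2\alpha$-strongly convex and has a Lipschitz gradient. Since $\chi$ is convex and nondecreasing, $\omega_i$ is convex. If $x\notin U_i$, then $x\ne0$ and $q_i(x)>\eta^2$, so $\omega_i-q_i$ is constant near $x$. Thus $\nabla\omega_i$ is locally Lipschitz and equals $\nabla q_i$ outside a bounded set. It follows that $F$ is globally Lipschitz.

By Rademacher's theorem and mollification, it suffices to prove

$$Q:=\langle h,\nabla F(x)h\rangle\ge\|h\|^2/K$$

for almost every $x$ and every $h=(h_1,h_2)$. We may assume that all terms of $F$ are differentiable at $x$ and that no $x_i[v]$ equals $\theta$.

*Case 1: $x\in U_1\times U_2$.* Let $H_i:=\{v\in V_i:x_i[v]>\theta\}$. Each node in $H_i$ has mass at least $\theta/2$, so $|H_i|\le T/\theta$. Put

$$\zeta_t:=h_{o(t)}[\pi_t],\qquad S:=\{t\in\{1,\dots,T\}:x_{o(t)}[\pi_t]<\theta\}.$$

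Apply (4) to the disjoint union of $H_i$ and $\{\pi_t:t\in S,\ o(t)=i\}$. This yields

$$\begin{aligned}\langle h_i,\nabla^2\psi_i(x_i)h_i\rangle&=K\Big(\|h_i\|^2-\sum_{v\in H_i}h_i[v]^2\Big)+\frac4K\|h_i\|^2\\&\ge K\sum_{t\in S,\ o(t)=i}\zeta_t^2+\frac3K\|h_i\|^2.\end{aligned} \tag{10}$$

This inequality uses only $x_i\in U_i$.

Let $s_t:=0$ for $t\in S$ and $s_t:=1$ otherwise. By (7), the coupling terms contribute

$$\sum_{t=1}^{T-1}(s_{t+1}-s_t)\zeta_t\zeta_{t+1}$$

to $Q$. A nonzero summand has exactly one index $t'\in S$ and one index $t''\notin S$. Its absolute value is at most $\frac K2\zeta_{t'}^2+\frac1{2K}\zeta_{t''}^2$. Each index occurs in at most two summands, and $\sum_t\zeta_t^2\le2\|h\|^2$ by (4). The contribution is therefore at least

$$-K\sum_{t\in S}\zeta_t^2-\frac2K\|h\|^2.$$

Adding (10) for both players and using the convexity of $\omega_i$ gives $Q\ge\|h\|^2/K$.

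*Case 2: $x_i\notin U_i$ for some $i$.* Let $j:=3-i$. The $i$th diagonal block of $\nabla F(x)$ is at least $(2\alpha\Lambda-\ell)I=(K\ell^2+3/K)I$. The $j$th block is at least $(3/K)I$. This follows from (10) if $x_j\in U_j$, and from the preceding estimate otherwise. The coupling contributes at least

$$-2\ell\|h_i\|\|h_j\|\ge-K\ell^2\|h_i\|^2-\|h_j\|^2/K.$$

Again $Q\ge\|h\|^2/K$. □

### C. Proof of Lemma 3

By (5), a node with $x_2[v]>0.6$ has mass greater than $1/2$. There is at most one such node on each level.

Let $\bar x:=(e_{\pi_{T-1}},e_{\pi_T})\in\Omega$, whose masses on the true path all equal one. Let $m_t$ be the masses of $x$ on that path. We claim that each of

$$\langle F(x),x-\bar x\rangle,\qquad\sum_i\big(J_i(x_i;x_{3-i})-J_i(\bar x_i;x_{3-i})\big),\qquad\langle F(\bar x),x-\bar x\rangle \tag{11}$$

is at least $0.93-m_T$.

The penalties and their gradients vanish on $\Omega$. By (5) and (7), the terms involving $\psi_1,\psi_2$ contribute at most $2\cdot(6\sqrt T/K)\cdot2\sqrt T=0.06$ in absolute value.

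In the first two expressions, the remaining part is

$$\sum_t(p_{t+1}-p_{t-1})\,(x_{o(t)}-\bar x_{o(t)})[\pi_t].$$

Replace the two factors by $m_{t+1}-m_{t-1}$ and $m_t-1$. By (5), this changes the sum by at most $5\theta T\le0.01$. By (1), the new sum is $1-m_T$.

In the third expression, the first factor is evaluated at $\bar x$. The same replacement turns it into $0$ for $t<T$ and $-1$ for $t=T$. The sum is again $1-m_T$, up to $0.01$. This proves the claim.

Now suppose $x_2[\pi_{T/2}]\le0.6$. Then $m_t\le0.61$ for all even $t\ge T/2$. The second and third expressions in (11) show that both gaps are at least $0.32$.

At $x=x^*$, the first expression in (11) is nonpositive, so the mass of $x_2^*$ at $\pi_T$ is at least $0.93$. Hence $x_2^*[\pi_t]\ge0.92$ and $x_2[\pi_t]\le0.62$ for all even $t\ge T/2$. There are more than $T/4$ such indices, and (4) gives

$$\|x-x^*\|^2\ge\frac{0.09\,T}{4(1+K^{-2})}>\frac T{49}.\qquad\square$$

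### D. Proof of Lemma 4

Let $P_k$ be the best success probability. Randomization does not increase it, because the coins can be fixed. Clearly $P_1=1/B$.

Consider a deterministic protocol for depth $k\ge2$. The first sender holds independent inputs $Y_1,\dots,Y_B$, one for each subtree of the root. The other party holds the root pointer $j$ and inputs $X_1,\dots,X_B$. The first message $Z$ is a function of $Y=(Y_1,\dots,Y_B)$. By independence, the mutual informations satisfy

$$\sum_{j=1}^BI(Y_j;Z)\le I(Y;Z)\le\beta.$$

Let $\delta_j$ be the total variation distance between the law of $(Y_j,Z)$ and the product of its marginals. Pinsker's and Jensen's inequalities give $\frac1B\sum_j\delta_j\le\sqrt{\beta/B}$.

We build a protocol for an instance $(X',Y')$ of depth $k-1$. The parties publicly sample a uniform $j$ and an independent $Z$ from its marginal law. They set $X_j:=X'$ and $Y_j:=Y'$. The other inputs $X_l$ are sampled privately and uniformly. The other inputs $Y_l$ are sampled privately from their conditional law given $(Y_j,Z)$, and arbitrarily if that pair is impossible. The parties then run the original protocol from its second message.

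This protocol has $k-2$ messages, and its first sender does not hold the root pointer of the subtree. For each $j$, the simulated and true experiments differ only in the law of $(Y_j,Z)$. Their total variation distance is thus at most $\delta_j$. Therefore $P_k\le P_{k-1}+\sqrt{\beta/B}$. □

### E. Proof of Theorem 2

Let $\xi\le R/n$. Given $x^k\in\Omega$, the players round their blocks and flood them through the graph. After $D$ rounds, with $b=O(n\log(nR/\xi))$, they all know the same $\tilde x^k$ with $\|\tilde x^k-x^k\|\le\xi$. Each computes its block of some $g^k\in F(\tilde x^k)$. Monotonicity gives

$$\langle g^k-g,x^k-z\rangle\ge-2M\xi\qquad\text{for all }z\in\Omega,\ g\in F(z). \tag{12}$$

All updates below act blockwise and are therefore local.

*Part 1.* Run $x^{k+1}=\mathrm{Proj}_\Omega(x^k-\tau g^k)$ with $\tau=R/(M\sqrt r)$. Summing

$$2\tau\langle g^k,x^k-z\rangle\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+\tau^2M^2$$

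and using (12) shows that the average of $x^0,\dots,x^{r-1}$ has gap at most $MR/\sqrt r+2M\xi$. Take $\xi\le R/(2\sqrt r)$.

*A subroutine.* For $\kappa>0$ and $c\in\Omega$, let $x^\circ$ be the zero of $F+\kappa(\cdot-c)+N_\Omega$. Run

$$x^{k+1}=\mathrm{Proj}_\Omega\Big(\frac{kx^k+c-g^k/\kappa}{k+1}\Big),\qquad k=0,\dots,r-1.$$

The point $x^\circ$ satisfies the same relation with some $g^\circ\in F(x^\circ)$. If $\xi\le M/(\kappa r)$, nonexpansiveness and (12) give

$$(k+1)^2\|x^{k+1}-x^\circ\|^2\le k^2\|x^k-x^\circ\|^2+8M^2/\kappa^2.$$

Consequently,

$$\|x^r-x^\circ\|\le\frac{3M}{\kappa\sqrt r}. \tag{13}$$

*Part 2.* Choose $c\in\Omega$. Strong monotonicity gives $\mu\|x-c\|\le2M$ whenever $\mathrm{dist}(x,\Omega)\le R/n$. Thus $F-\mu(\cdot-c)$ is monotone and is bounded by $3M$ on that set. Apply (13) to this operator with $\kappa=\mu$.

*Part 3.* Put

$$S:=\Big\lceil\log_2\frac{6NMR}\varepsilon\Big\rceil,\qquad\kappa_s:=\frac{2^s\varepsilon}{4(S+1)R^2},\qquad R_s:=2^{-s}R.$$

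Start from any $c_0\in\Omega$, and let $z_s$ be the zero of $F+N_\Omega+\sum_{j\le s}\kappa_j(\cdot-c_j)$. For $s<S$, use (13) to find $c_{s+1}\in\Omega$ with $\|c_{s+1}-z_s\|\le R_{s+1}$. Each stage takes $O(S^2M^2R^2/\varepsilon^2)$ iterations.

For $s\ge1$, monotonicity of the operator at stage $s-1$ gives $\langle c_s-z_s,z_s-z_{s-1}\rangle\ge0$. Hence

$$\|c_s-z_s\|^2+\|z_s-z_{s-1}\|^2\le R_s^2.$$

Together with $\|c_0-z_0\|\le R$, this implies $\|z_S-c_j\|\le2R_j$ for all $j\le S$. The regularization at $z_S$ therefore has norm at most $\sum_j2\kappa_jR_j=\varepsilon/(2R)$. By convexity in each player's own decision, $\mathrm{NI}(z_S)\le\varepsilon/2$.

By Assumption 2, $\mathrm{NI}$ is $3NM$-Lipschitz on $\Omega$. Since $\|c_S-z_S\|\le R_S$, the output $c_S$ has $\mathrm{NI}(c_S)\le\varepsilon$. □

### F. Proof of Proposition 1

*Part 1.* After flooding $\tilde x^k$ as in Appendix E, each player computes

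$$x_i^{k+1}=\operatorname*{argmin}_{v\in\Omega_i}\Big[J_i(v;\tilde x_{-i}^k)+\frac{\rho\Delta}2\|v-\tilde x_i^k\|^2\Big].$$

Fix $z\in\Omega$ and $g\in F(z)$. Apply (9) with $y_i=(x_i^{k+1},\tilde x_{-i}^k)$ and $y_i'=z$. The sum over edges is at most $\Delta\|x^{k+1}-\tilde x^k\|^2$. The optimality conditions of the proximal problems then give

$$\langle g,x^{k+1}-z\rangle\le\frac{\rho\Delta}2\big(\|\tilde x^k-z\|^2-\|x^{k+1}-z\|^2\big).$$

Average over $k=0,\dots,r-1$ and take $\xi\le R/(3r)$.

*Part 2.* Let $S_i$ be $A_i$ plus the normal cone of $\{x:x_i\in\Omega_i\}$. Let $P$ project $(\mathbb R^n)^N$ onto the consensus subspace, and put $\tau:=R/(4M')$. Starting from $v^0=0$, the DR iteration is

$$y_i^k=(I+\tau S_i)^{-1}v_i^k,\qquad v^{k+1}=v^k-y^k+P(2y^k-v^k).$$

Each iteration takes $D$ rounds. Let $x^k\in\Omega$ collect the $i$th block of each $y_i^k$.

Fix $z\in\Omega$ and $g=\sum_ig_i$ with $g_i\in A_i(z)$. Let $E_i$ keep block $i$ and set the other blocks to zero. Define $w_i:=g_i-E_ig$ and $v_i^*:=z+\tau w_i$. Then $Pw=0$, $\|w\|\le2\sqrt NM'$, and $\|v^*\|^2\le NR^2/2$.

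Put $p:=y^k-(z,\dots,z)$ and $q:=v^k-y^k-\tau w$. We have $v^k-v^*=p+q$ and $v^{k+1}-v^*=Pp+(I-P)q$. By monotonicity of the $S_i$,

$$\|v^k-v^*\|^2-\|v^{k+1}-v^*\|^2\ge2\langle p,q\rangle\ge2\tau\langle g,x^k-z\rangle.$$

Thus the average of $x^0,\dots,x^{r-1}$ has gap at most $NM'R/r$. Taking $z$ to be an equilibrium, with $-g\in N_\Omega(z)$, also shows that the iterates have norm $O(\sqrt NR)$.

Both the DR map and the resolvents are nonexpansive. A rounding error of $R/r^2$ per iteration therefore moves the output by at most $R/r$. Since $\mathrm{Gap}$ is $M$-Lipschitz, the claim follows. □

## References

[1] Y. Huang and J. Hu, "A distributed GNE seeking algorithm using the Douglas-Rachford splitting method," arXiv preprint, March 2021.

[2] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," arXiv:1808.04465.

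[3] M. Bianchi, G. Belgioioso, and S. Grammatico, "Fast generalized Nash equilibrium seeking under partial-decision information," arXiv:2003.09335.

[4] P. Yi and L. Pavel, "Distributed generalized Nash equilibria computation of monotone games via a preconditioned proximal point algorithm," arXiv:1705.01624.

[5] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *NeurIPS*, 2018.

[8] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, vol. 180, 2020.

[9] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," arXiv:2605.18604.

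[10] P. Latafat, T. Tatarenko, and A. Bemporad, "Correcting best responses: Decision-dependent proximal point methods for monotone games," arXiv:2612.21003.

[11] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the saddle point problems," arXiv:1912.07481.

[12] A. Beznosikov, G. Scutari, A. Rogozin, and A. Gasnikov, "Distributed saddle-point problems under similarity," arXiv:2107.10706.

[13] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460.

[14] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[15] A. Chakrabarti, G. Cormode, and A. McGregor, "Robust lower bounds for communication and stream computation," in *STOC*, 2008.

[16] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617.

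[17] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *NeurIPS*, 2018.

[18] J. E. Spingarn, "Partial inverse of a monotone operator," *Appl. Math. Optim.*, vol. 10, 1983.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
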